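\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{crly}[thm]{Corollary}
\DeclareMathOperator{\conv}{conv}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\zb}{\bar z}

\begin{document}
\title{On the Mixing Set When the Knapsack Polytope Is Known}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chance-constrained programs whose random right-hand side has finitely many outcomes lead to the mixing set with a knapsack constraint. Abdi and Fukasawa characterized its valid inequalities other than those of the knapsack polytope, and several explicit families have been found since. In this paper, we ask how much is still missing once the knapsack polytope and the strengthened star inequalities are imposed. For every knapsack, we show that the worst-case factor lost is exactly a fractional bin covering number, and we determine when nothing is lost. Whatever value this number takes, no polynomial time algorithm (unless P${}={}$NP) and no polynomial size extended formulation guarantees a smaller factor. We also show that whenever cover inequalities describe the knapsack polytope, mixing them describes the entire convex hull.
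\end{abstract}

\section{Introduction}\label{intro}

A chance constraint requires a system with random data to hold with a prescribed probability. When only the right-hand side is random, the problem reads
\[
\begin{array}{ccl}
\text{(PLP)} &\min & c^Tx\\
&\text{s.t.} & \mathbf{P}(Ax\geq \xi)\geq 1-\epsilon\\
& & x\in X,
\end{array}
\]
where $X$ is a polyhedron. Let $\xi$ have $n$ nonnegative outcomes, and let the binary variable $z_j$ indicate that outcome $j$ may be violated. Each coordinate $y$ of $Ax$ then gives a \emph{mixing set with a knapsack constraint},
\[
\cQ:=\left\{(y,z)\in\mathbb{R}_+\times\cP:\ y+h_jz_j\geq h_j\ \ \forall j\in[n]\right\},
\]
where $[n]:=\{1,\ldots,n\}$ and
\[
\cP:=\Big\{z\in\{0,1\}^n:\ \sum_{j\in[n]}a_jz_j\leq p\Big\}.
\]
Here the $h_j$ are the outcomes of that coordinate of $\xi$, the weights $a_j$ are their probabilities, and $p$ is $\epsilon$, up to a common scaling of $a$ and $p$. We assume that $h_1\geq\cdots\geq h_n\geq0$ and $0\leq a_j\leq p<\sum_ia_i$.

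For $S\subseteq[n]$, write $a(S):=\sum_{j\in S}a_j$, and similarly for other vectors, and let $\chi^S$ be the incidence vector of $S$. The set $S$ is \emph{feasible} if $\chi^S\in\cP$, and is a \emph{cover} otherwise. Put $s_k:=a([k])$, and let $\nu$ be the largest $k$ for which $[k]$ is feasible. Then $1\leq\nu<n$, and $y\geq h_{\nu+1}$ on $\cQ$.

The basic cuts for $\cQ$ are the star inequalities \cite{ans,gp}, as strengthened by Luedtke et al.\ \cite{lan}. For equal weights, further facets appear in \cite{lan} and in K\"u\c{c}\"ukyavuz \cite{kuc}, and separation over $\conv(\cQ)$ takes polynomial time. For general weights, Abdi and Fukasawa \cite{af} set aside the inequalities of the knapsack polytope $\conv(\cP)$, characterized the others, and gave an explicit class of facets. Zhao et al.\ \cite{zhz} enlarged this class and lifted cover inequalities to $\cQ$. More recently, Davarnia and Rahimian \cite{dr} gave an aggregation procedure that produces further closed-form families, and Pathy and Rahimian \cite{pr} studied intersection cuts.

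The division made in \cite{af} suggests a question that we have not seen raised. \emph{Suppose that the knapsack polytope has been taken care of. How much of $\conv(\cQ)$ remains to be found, and when does the knapsack polytope tell us what it is?}

\medskip
\noindent Outline of Our Work

\noindent The weights are arbitrary unless we say otherwise. In Sect.~\ref{env}, we restate the question in terms of the lower envelope of $\conv(\cQ)$. In Sect.~\ref{strength}, we compute the exact factor by which $\conv(\cP)$ and the strengthened star inequalities can underestimate this envelope, and we characterize the instances for which they describe $\conv(\cQ)$. In Sect.~\ref{explicit}, we give a closed-form description of $\conv(\cQ)$ for every knapsack whose polytope is described by cover inequalities. Finally, in Sect.~\ref{hard}, we prove that the factor of Sect.~\ref{strength} is also the exact threshold for efficient approximate separation.

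\section{The Lower Envelope $\varphi$}\label{env}

For $z\in\conv(\cP)$, define
\[
\varphi(z):=\min\{y-h_{\nu+1}:\ (y,z)\in\conv(\cQ)\}.
\]
Thus $(y,z)\in\conv(\cQ)$ if and only if $z\in\conv(\cP)$ and $y\geq h_{\nu+1}+\varphi(z)$. The \emph{coefficient polyhedron} $\mathcal{G}$ of \cite{af} consists of the pairs $(\alpha,\beta)$ for which $y+\alpha^Tz\geq\beta$ is valid for $\cQ$. The maximum of $\beta-\alpha^Tz$ over $\mathcal{G}$ is $h_{\nu+1}+\varphi(z)$, so evaluating $\varphi$ is the separation problem of \cite[Theorem 3]{af}.

Throughout, let $\zb_j:=1-z_j$ and
\[
\delta_k:=h_k-h_{k+1},\qquad m_k(z):=\max_{j\leq k}\zb_j,\qquad \sigma(z):=\sum_{k=1}^{\nu}\delta_km_k(z).
\]
The \emph{strengthened star inequalities} are
\begin{equation}\label{star}
y+\sum_{i=1}^{s}(h_{t_i}-h_{t_{i+1}})z_{t_i}\geq h_{t_1}\qquad\forall\ 1\leq t_1<\cdots<t_s<t_{s+1}=\nu+1.
\end{equation}
The next lemma is standard. The function $\sigma$ is a Lov\'asz extension, a viewpoint developed in \cite{kkl}.

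\begin{lma}\label{starlma}
Every $(y,z)\in\conv(\cQ)$ satisfies $y\geq h_{\nu+1}+\sigma(z)$. For $z\in[0,1]^n$, this condition is equivalent to $(\ref{star})$.
\end{lma}

\begin{proof}
Let $(y,z)\in\cQ$, and let $i$ be the least index with $z_i=0$. Then $i\leq\nu+1$ and $h_{\nu+1}+\sigma(z)=h_i\leq y$. The first claim follows because $\sigma$ is convex. For the second, rewrite (\ref{star}) as $y\geq h_{\nu+1}+\sum_{k=t_1}^{\nu}\delta_k\zb_{t(k)}$, where $t(k)$ is the largest $t_i\leq k$. The sum is at most $\sigma(z)$, with equality when $t_1,\ldots,t_s$ are the indices $j\leq\nu$ with $\zb_j=m_j(z)$.
\end{proof}

We call the set of all $(y,z)$ satisfying $z\in\conv(\cP)$ and (\ref{star}) the \emph{star relaxation}. Its lower envelope is $\sigma$, and our task is to compare $\sigma$ with $\varphi$.

We will bound $\varphi$ from above by laying out convex combinations along $[0,1)$. An \emph{event} is a finite union of intervals $[t,t')\subseteq[0,1)$, and $|X|$ denotes the length of an event $X$.

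\begin{lma}\label{layout}
Let $z\in[0,1]^n$ and $0\leq\mu_1\leq\cdots\leq\mu_{\nu+1}=\cdots=\mu_n=1$. Suppose that $X_1,\ldots,X_n$ are events such that
\begin{enumerate}
\item[(i)] $X_j\subseteq[0,\mu_j)$ and $|X_j|\leq\zb_j\leq\mu_j$ for all $j\in[n]$; and
\item[(ii)] $\{j:t\notin X_j\}$ is feasible for all $t\in[0,1)$.
\end{enumerate}
Then $z\in\conv(\cP)$ and $\varphi(z)\leq\sum_{k=1}^{\nu}\delta_k\mu_k$.
\end{lma}

\begin{proof}
Enlarge each $X_j$ within $[0,\mu_j)$ until $|X_j|=\zb_j$. This preserves (ii), since subsets of feasible sets are feasible. Let $z(t)$ be the incidence vector of $\{j:t\notin X_j\}$, and let
\[
y(t):=h_{\nu+1}+\sum\left(\delta_k:\ k\leq\nu,\ t<\mu_k\right).
\]
If $z_j(t)=0$, then $t<\mu_k$ for all $k\geq j$, and so $y(t)\geq h_j$. Hence $(y(t),z(t))\in\cQ$ for all $t$. The integral of this step function over $[0,1)$ is $(h_{\nu+1}+\sum_{k\leq\nu}\delta_k\mu_k,\ z)$.
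\end{proof}

\section{The Strength of the Star Relaxation}\label{strength}

Fix $k\in[\nu]$. The \emph{overflow} of a set $S\subseteq\{k+1,\ldots,n\}$ is $a(S)+s_k-p$. Let $r_k$ be the smallest positive overflow; it exists because $[n]$ is a cover. Call $T\subseteq[k]$ a \emph{repair set} if $a(T)\geq r_k$, and consider the following linear program, with one variable for each repair set:
\begin{equation}\label{bc}
\max\Big\{\sum_T\lambda_T:\ \sum_{T\ni j}\lambda_T\leq1\ \ \forall j\in[k],\ \ \lambda\geq0\Big\}.
\end{equation}
This is the fractional version of the bin covering problem \cite{ajkl}, in which the items $a_1,\ldots,a_k$ must fill as many bins of size $r_k$ as possible. Let $\rho_k$ be its optimal value, and set $\rho_k:=1$ if there is no repair set. Then $1\leq\rho_k\leq k$. The following is our first main result.

\begin{thm}\label{ratio}
\begin{enumerate}
\item[(i)] For all $z\in\conv(\cP)$,
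\[
\sum_{k=1}^{\nu}\delta_km_k(z)\ \leq\ \varphi(z)\ \leq\ \sum_{k=1}^{\nu}\rho_k\,\delta_km_k(z).
\]
\item[(ii)] For each $k\in[\nu]$, there is a point $z\in\conv(\cP)$, not depending on $h$, such that $m_k(z)=1/\rho_k$ and
\[
\varphi(z)\geq\sigma(z)+\delta_k(1-1/\rho_k).
\]
\end{enumerate}
\end{thm}

When $h=\chi^{[k]}$, the point in (ii) has $\sigma(z)=1/\rho_k$ and $\varphi(z)=1$. Hence, for any given knapsack, the least constant $\rho$ such that $\varphi\leq\rho\,\sigma$ for all nonincreasing $h$ is exactly $\max_{k\leq\nu}\rho_k$.

For a cardinality constraint, $r_k=1$ and $\rho_k=k$, so equal probabilities are a worst case. Every rational number $k/r\geq1$ occurs as well: for $k$ unit weights followed by one weight $r$, with $p=k$, we have $r_k=r$ and $\rho_k=k/r$.

\begin{proof}[Proof of Theorem \ref{ratio}]
(i) The lower bound is Lemma \ref{starlma}. For the upper bound, write $z=\int_0^1\chi^{Z(t)}\,dt$, where $Z(t)$ is feasible and is constant on each of finitely many half-open intervals. Let $K(t)$ be the largest $k\geq0$ such that $Z(t)\cup[k]$ is feasible. Reorder the intervals so that $K$ is nondecreasing. Then
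\[
\{t:K(t)<k\}=[0,\theta_k)
\]
for some $\theta_1\leq\cdots\leq\theta_n$, and $\theta_k=1$ for $k>\nu$.

We claim that $\theta_k\leq\rho_km_k(z)$ for $k\leq\nu$. Let $t<\theta_k$, and put $S:=Z(t)\setminus[k]$ and $T(t):=[k]\setminus Z(t)$. Since $S\cup[k]$ is a cover, the overflow of $S$ is positive, and hence at least $r_k$. Therefore
\[
a(T(t))=a(S)+s_k-a(Z(t))\geq a(S)+s_k-p\geq r_k,
\]
so $T(t)$ is a repair set. Let $\lambda_T$ be the length of $\{t<\theta_k:T(t)=T\}$. Then
\[
\sum_T\lambda_T=\theta_k\qquad\text{and}\qquad\sum_{T\ni j}\lambda_T\leq\zb_j\leq m_k(z)\quad\forall j\in[k].
\]
If $m_k(z)=0$, then $\lambda=0$ because repair sets are nonempty. Otherwise $\lambda/m_k(z)$ is feasible for (\ref{bc}). This proves the claim.

Now set $\mu_j:=\max\{\theta_j,m_j(z)\}$ and $X_j:=\{t<\theta_j:j\notin Z(t)\}$ for $j\in[n]$. Condition (i) of Lemma \ref{layout} is immediate. Condition (ii) holds because $\{j:t\notin X_j\}=Z(t)\cup[K(t)]$. Since $\mu_k\leq\rho_km_k(z)$ for $k\leq\nu$, the lemma gives the upper bound.

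\noindent(ii) If $\rho_k=1$, take $z=0$. Otherwise, let $S$ have overflow $r_k$, and let $\lambda$ be optimal for (\ref{bc}). The set $S\cup([k]\setminus T)$ is feasible for every repair set $T$, so
\[
z:=\sum_T\frac{\lambda_T}{\rho_k}\,\chi^{S\cup([k]\setminus T)}\in\conv(\cP).
\]
By optimality, the largest left-hand side in (\ref{bc}) equals $1$, so $m_k(z)=1/\rho_k$.

Write $(h_{\nu+1}+\varphi(z),z)$ as a convex combination, with positive multipliers, of points $(y',z')\in\cQ$. As $z$ equals $1$ on $S$, so does each $z'$. Since $S\cup[k]$ is a cover, $m_k(z')=1$, and Lemma \ref{starlma} gives
\[
y'-h_{\nu+1}\geq\delta_k+\sum_{i\in[\nu]\setminus\{k\}}\delta_im_i(z').
\]
Averaging and using the convexity of each $m_i$, we get $\varphi(z)\geq\sigma(z)+\delta_k(1-m_k(z))$.
\end{proof}

The factor $\rho_k$ is already lost in the optimal value of an instance of (PLP) with two rows. Let the outcomes of the two rows be $\chi^{[k]}$ and $\chi^S$, with $S$ as above, fix $y_2=0$, and minimize $y_1$. The star relaxations of both rows allow $y_1=1/\rho_k$. On the other hand, $y_2=0$ forces $z=1$ on $S$, and then the convex hull for the first row forces $y_1\geq1$.

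Theorem \ref{ratio} also tells us when there are no further facets to look for.

\begin{crly}\label{exact}
The star relaxation equals $\conv(\cQ)$ if and only if there are no $k\in[\nu]$ and $S\subseteq\{k+1,\ldots,n\}$ with $h_k>h_{k+1}$ and
\begin{equation}\label{window}
p-\sum_{j\leq k}a_j\ <\ a(S)\ \leq\ p-\max_{j\leq k}a_j.
\end{equation}
Equality holds for every numbering of the items and every nonincreasing $h$ if and only if every minimal cover has two elements.
\end{crly}

\begin{proof}
By Theorem \ref{ratio}, $\varphi=\sigma$ on $\conv(\cP)$ if and only if $\rho_k=1$ whenever $\delta_k>0$. Let $i$ be a heaviest item of $[k]$. Some $S$ satisfies (\ref{window}) if and only if $r_k\leq s_k-a_i$. In that case $k\geq2$ and all the sets $[k]\setminus\{j\}$ are repair sets; giving each of them the value $1/(k-1)$ shows that $\rho_k>1$. In the opposite case every repair set contains $i$, so $\rho_k=1$. This proves the first claim.

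If a minimal cover $C$ has at least three elements, number two of them $1$ and $2$. Then (\ref{window}) holds for $k=2$ and $S=C\setminus\{1,2\}$. Conversely, if (\ref{window}) holds, then $S\cup[k]$ contains a minimal cover. This cover meets $S$, as $[k]$ is feasible. It also has at least two elements in $[k]$, as $S\cup\{j\}$ is feasible for each $j\leq k$.
\end{proof}

\section{An Explicit Description of $\conv(\cQ)$}\label{explicit}

We now turn to the second half of our question, and build the missing inequalities from those of the knapsack polytope. We begin with what is known about $\conv(\cP)$. Its simplest valid inequalities are the \emph{cover inequalities} \cite{bal},
\begin{equation}\label{cover}
\zb(C)\geq1\qquad\text{for all minimal covers }C.
\end{equation}
The weights are \emph{superincreasing} if they can be listed so that each is at least the sum of its predecessors. This list need not be related to the order of $h$.

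\begin{thm}[\cite{ls}; see also \cite{gup}]\label{lsthm}
If the weights are superincreasing, then $\conv(\cP)$ is described by $0\leq z\leq1$ and $(\ref{cover})$.
\end{thm}

For each $k\in[\nu]$, choose an affine function $\ell_k$ of one of the two forms
\[
\ell_k(z)=\zb_j\quad(j\leq k),\qquad\qquad \ell_k(z)=1-\zb(C\setminus[k])\quad(C\text{ a minimal cover}).
\]
The choices for different $k$ are independent, so several covers may take part. We call
\begin{equation}\label{mixed}
y\geq h_{\nu+1}+\sum_{k=1}^{\nu}(h_k-h_{k+1})\,\ell_k(z)
\end{equation}
a \emph{mixed cover inequality}. Combining base inequalities with the multipliers $h_k-h_{k+1}$ is the mixing idea of \cite{gp}, and choices of the first form recover the star inequalities.

\begin{thm}\label{hull}
The inequalities $(\ref{mixed})$ are valid for $\conv(\cQ)$. Furthermore, $\conv(\cQ)$ is described by $0\leq z\leq1$, $(\ref{cover})$ and $(\ref{mixed})$ if and only if $\conv(\cP)$ is described by $0\leq z\leq1$ and $(\ref{cover})$.
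\end{thm}

With Theorem \ref{lsthm}, this describes $\conv(\cQ)$ for all superincreasing weights, in any order, and all $h$ and $p$. We know of no earlier closed-form description for such a class of unequal weights. By Farkas' lemma, every vertex of $\mathcal{G}$ is then the coefficient vector of an inequality (\ref{mixed}), and so is integral whenever $h$ is.

For example, let
\[
a=(64,32,8,4,1,16,2),\qquad p=109,\qquad h=(5,4,3,2,1,0,0).
\]
Then $\nu=5$, and the minimal covers are $\{1,2,6\}$ and $\{1,2,3,4,7\}$. The choice $(\ell_1,\ldots,\ell_5)=(1-z_1,\ z_6,\ z_4+z_7-1,\ z_7,\ 1-z_5)$ uses both covers and gives
\[
y+z_1-z_4+z_5-z_6-2z_7\geq1.
\]
Each $\ell_k$ is the unique largest choice at $(0.5,0.5,0.5,0.9,0.05,0.7,0.9)$, an interior point of $\conv(\cP)$, so this inequality defines a facet. Here a negative coefficient precedes a positive one, which never happens in the classes of \cite[Theorem 7]{af} and \cite[Theorem 1]{zhz}.

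We will derive Theorem \ref{hull} from a statement about more general constraints on $z$. The definitions of $\cQ$, $\nu$ and covers, as well as Lemmas \ref{starlma} and \ref{layout}, apply to any down-closed set $\cP\subsetneq\{0,1\}^n$ containing the unit vectors. A \emph{read-once formula} is built from variables by AND and OR, with no variable used twice. We say that $\cP$ is \emph{read-once} if the condition $z\in\cP$ is expressed by such a formula in $\zb_1,\ldots,\zb_n$.

\begin{thm}\label{readonce}
Let $\cP\subsetneq\{0,1\}^n$ be down-closed and contain the unit vectors. Then the inequalities $(\ref{mixed})$ are valid for $\conv(\cQ)$, and the following are equivalent:
\begin{enumerate}
\item[(i)] $0\leq z\leq1$, $(\ref{cover})$ and $(\ref{mixed})$ describe $\conv(\cQ)$ for every numbering of the items and every nonincreasing $h\geq0$;
\item[(ii)] $|C\setminus A|=1$ for every minimal cover $C$ and every maximal feasible set $A$;
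\item[(iii)] $\cP$ is read-once.
\end{enumerate}
\end{thm}

The equivalence of (ii) and (iii) is a theorem of Gurvich \cite{gur} (see also \cite{klnsw}): a nonconstant monotone Boolean function is read-once if and only if each of its minterms shares exactly one variable with each of its maxterms. In our case the minterms are the complements of the maximal feasible sets, and the maxterms are the minimal covers. What is new is the equivalence with (i).

We discuss separation in Sect.~\ref{sep} and prove both theorems in Sect.~\ref{proofs}.

\subsection{Separation of the mixed cover inequalities (\ref{mixed})}\label{sep}

For $z\in[0,1]^n$ and $0\leq k\leq n$, let
\[
\tau_k(z):=\min\{\zb(C\setminus[k]):\ C\text{ a minimal cover}\}.
\]
Since the $\ell_k$ are chosen independently, the inequalities (\ref{mixed}) together state that
\begin{equation}\label{closed}
y\geq h_{\nu+1}+\sum_{k=1}^{\nu}\delta_k\max\{m_k(z),\,1-\tau_k(z)\}.
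\end{equation}
A most violated inequality is found by taking a maximizer in each term. When cover inequalities describe the knapsack polytope, the proof of Lemma \ref{ideal} below lists its minimal covers, of which there are at most $n$. Exact separation over $\conv(\cQ)$ then takes $O(n^2)$ arithmetic operations.

For an arbitrary knapsack, the point built in Theorem \ref{ratio}(ii) for $\rho_k>1$ has $\tau_k(z)=0$ and $m_k(z)<1$. Hence, if any valid inequality strengthens the star relaxation, then some mixed cover inequality does.

\subsection{Proofs of Theorems \ref{hull} and \ref{readonce}}\label{proofs}

The main step is to find one convex combination that attains all the terms of (\ref{closed}) at once. The induction is in the spirit of greedy flow algorithms on series-parallel networks \cite{bbt}.

Fix $z\in[0,1]^n$. For a read-once formula $F$, let $\tau_k^F$ be the number obtained by evaluating $F$ with $+$ in place of OR and $\min$ in place of AND, where variable $j$ has value $\zb_j$ if $j>k$ and $0$ otherwise. Then $\tau_k^F$ is nonnegative and nonincreasing in $k$. The maxterms of an AND of formulas on disjoint variables are those of either part, and the maxterms of an OR are the unions of one from each part. So if $F$ expresses $\cP$, then $\tau_k^F=\tau_k(z)$.

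\begin{lma}\label{split}
Let $F$ be a read-once formula, and let $E_0,\ldots,E_{n-1}$ be disjoint events with
\[
\sum_{l\geq k}|E_l|\leq\tau_k^F\qquad\forall\ 0\leq k\leq n-1.
\]
Then there are events $X_j$, one for each variable of $F$, such that
\begin{enumerate}
\item[(i)] $X_j\subseteq E_0\cup\cdots\cup E_{j-1}$ and $|X_j|\leq\zb_j$; and
\item[(ii)] for each $t\in\bigcup_lE_l$, the formula $F$ is satisfied when the true variables are those $j$ with $t\in X_j$.
\end{enumerate}
\end{lma}

\begin{proof}
We use induction on $F$. If $F$ is the variable $j$, then $E_l$ is empty for $l\geq j$ and $\sum_l|E_l|\leq\zb_j$, so we may take $X_j:=\bigcup_lE_l$. If $F$ is the AND of $F'$ and $F''$, apply the induction hypothesis to both parts with the same events. The parts share no variable, so the results can be combined.

Let $F$ be the OR of $F'$ and $F''$. For $k=n-1,\ldots,0$ in turn, we partition $E_k$ into events $E_k'$ and $E_k''$ so that
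\[
\sum_{l\geq k}|E'_l|\leq\tau_k^{F'}\qquad\text{and}\qquad\sum_{l\geq k}|E''_l|\leq\tau_k^{F''}.
\]
At step $k$, the two numbers
\[
\tau_k^{F'}-\sum_{l>k}|E_l'|\qquad\text{and}\qquad\tau_k^{F''}-\sum_{l>k}|E_l''|
\]
are nonnegative, by the previous step and monotonicity in $k$. Their sum is $\tau_k^F-\sum_{l>k}|E_l|\geq|E_k|$, so the partition exists. Now apply the induction hypothesis to $F'$ with the events $E_l'$, and to $F''$ with the events $E_l''$.
\end{proof}

We also need a test point. Suppose that all covers have at least two elements. For a minimal cover $C$, define $z^C$ by
\[
\zb^C_j:=\begin{cases}1/|C|&\text{if }j\in C,\\ 1-1/|C|&\text{otherwise.}\end{cases}
\]
All entries of $\zb^C$ lie between $1/|C|$ and $1-1/|C|$, and $\zb^C(C)=1$. Any other minimal cover has an element outside $C$ and at least one further element. Hence $z^C$ satisfies (\ref{cover}).

\begin{proof}[Proof of Theorem \ref{readonce}]
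Let $z\in\cP$. Every choice of $\ell_k$ has $\ell_k(z)\leq1$. If $m_k(z)=0$, then every cover contains some $j>k$ with $z_j=0$, so $\ell_k(z)\leq0$. Thus $\ell_k\leq m_k$ on $\cP$, and validity follows from Lemma \ref{starlma}. By Gurvich's theorem, two implications remain.

\noindent(iii)$\Rightarrow$(i). Let $F$ express $\cP$, and let $(y,z)$ satisfy $0\leq z\leq1$, (\ref{cover}) and (\ref{mixed}). Put $\mu_0:=0$ and
\[
\mu_k:=\max\{m_k(z),\,1-\tau_k(z)\}\qquad\forall k\in[n].
\]
This sequence is nondecreasing, and $\zb_k\leq\mu_k\leq1$. For $k>\nu$, the set $[k]$ contains a minimal cover, so $\mu_k=1$. The events $E_l:=[\mu_l,\mu_{l+1})$ therefore partition $[0,1)$, and
\[
\sum_{l\geq k}|E_l|=1-\mu_k\leq\tau_k(z),
\]
where the case $k=0$ is (\ref{cover}). Take the events $X_j$ from Lemma \ref{split}, with $X_j:=\emptyset$ if $j$ does not occur in $F$. They satisfy the hypotheses of Lemma \ref{layout}. Hence $z\in\conv(\cP)$ and, by (\ref{closed}),
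\[
\varphi(z)\leq\sum_{k\leq\nu}\delta_k\mu_k\leq y-h_{\nu+1}.
\]
So $(y,z)\in\conv(\cQ)$.

\noindent(i)$\Rightarrow$(ii). No cover lies in a feasible set, so if (ii) fails, then $|C\setminus A|\geq2$ for some $C$ and $A$. Number the items so that $A=[k]$, and let $h=\chi^{[k]}$. Then $\nu=k$. The point $(1-1/|C|,\,z^C)$ satisfies (\ref{cover}). It also satisfies (\ref{closed}), because $m_k(z^C)\leq1-1/|C|$ and $\tau_k(z^C)\geq1/|C|$.

Suppose that it is a convex combination, with positive multipliers, of points $(y',z')\in\cQ$. Since $\zb^C(C)=1$, each $z'$ has exactly one zero in $C$, so $z'\neq\chi^A$. As $A$ is maximal, $z'$ has a zero in $A$, and so $y'\geq1$. The average of the $y'$ cannot then be $1-1/|C|$. Thus (i) fails.
\end{proof}

The last lemma is essentially contained in Laurent and Sassano \cite{ls}. We include a short proof of the form that we need.

\begin{lma}\label{ideal}
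If the knapsack polytope $\conv(\cP)$ is described by $0\leq z\leq1$ and $(\ref{cover})$, then $\cP$ is read-once and has at most $n$ minimal covers.
\end{lma}

\begin{proof}
We use induction on $n$, over all knapsacks with nonnegative data and at least one cover; weights larger than $p$ are allowed. Let $i$ be a heaviest item.

Suppose that $a_i>p$. The minimal covers are $\{i\}$ and those of the knapsack with $i$ deleted. If the latter has none, the formula is $\zb_i$. Otherwise its polytope, being the face $z_i=0$, is described by its bounds and cover inequalities, and we take the AND of its formula with $\zb_i$.

Suppose that $a_i\leq p$, so that all covers have at least two elements. If a minimal cover $C$ avoids $i$, then any $|C|$ items of $C\cup\{i\}$ form a cover, and $\zb(C)+\zb_i\geq2$ is valid for $\cP$. But $z^C$ satisfies (\ref{cover}) and violates this inequality, a contradiction. Hence every minimal cover contains $i$. Removing $i$ from them gives the minimal covers of the knapsack on the other items with capacity $p-a_i$. Its polytope is the face $z_i=1$, so the induction hypothesis applies, and we take the OR of its formula with $\zb_i$.

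Each step adds at most one minimal cover.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hull}]
Validity and the ``if'' direction follow from Theorem \ref{readonce} and Lemma \ref{ideal}. For the converse, project onto $z$, noting that (\ref{mixed}) holds whenever $y$ is large enough.
\end{proof}

\section{Approximate Separation over $\conv(\cQ)$}\label{hard}

One might hope that, for general weights, some other tractable family of cuts improves on the factor of Theorem \ref{ratio}. In this section, we rule this out separately for every bin covering instance.

Fix positive integers $a_1,\ldots,a_k$ and $r$ such that (\ref{bc}), with $r_k=r$, has value $\rho>1$. Let $\mathcal{K}$ be the class of sets $\cQ$ with integer data whose first $k$ weights are $a_1,\ldots,a_k$, and for which $\nu\geq k$, $r_k=r$ and $h=\chi^{[k]}$. On this class $h_{\nu+1}=0$, and the $k$ inequalities $y\geq\zb_j$ $(j\leq k)$ already guarantee $y\geq\varphi(z)/\rho$ for $z\in\conv(\cP)$. The \emph{extension complexity} of a polyhedron is the least number of inequalities in a linear system whose solution set projects onto it.

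\begin{thm}\label{threshold}
Let $1\leq\gamma<\rho$.
\begin{enumerate}
\item[(i)] Given $\cQ\in\mathcal{K}$ and $z\in\conv(\cP)$, it is NP-hard to compute a number between $\varphi(z)/\gamma$ and $\varphi(z)$, even if $z$ is given as a convex combination of points of $\cP$.
\item[(ii)] There are $c>0$ and sets $\cQ\in\mathcal{K}$ with arbitrarily large $n$ for which every polyhedron $\mathcal{L}\supseteq\cQ$ satisfying
\begin{equation}\label{guar}
y\geq\varphi(z)/\gamma\qquad\forall\,(y,z)\in\mathcal{L}\text{ with }z\in\conv(\cP)
\end{equation}
has extension complexity at least $2^{n^c}$.
\end{enumerate}
\end{thm}

Knapsack polytopes are themselves hard to separate over, and they can have large extension complexity \cite{pv}. Neither fact implies the theorem, since in (i) membership in $\conv(\cP)$ is certified, and in (ii) the constraint $z\in\conv(\cP)$ is added at no cost. Note that it is imposed on $z$ only; two copies of $\conv(\cP)$ in a disjunctive formulation would describe these sets exactly. Large weights are also essential, because for polynomially bounded integer weights one can optimize over $\cQ$ by dynamic programming.

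Part (ii) uses a theorem of Kothari, Meka and Raghavendra. An \emph{LP relaxation of MAX-CUT} on $g$ vertices consists of a polytope, a point of it for each bipartition, and a linear objective for each graph that takes the cut values at these points. Its \emph{gap} is the largest ratio between the LP optimum and the maximum cut.

\begin{thm}[{\cite[Corollary 1.3]{kmr}}]\label{kmrthm}
For every $\varepsilon>0$ there is $c'>0$ such that, for arbitrarily large $g$, every LP relaxation of MAX-CUT on $g$ vertices with gap less than $2-\varepsilon$ has at least $2^{g^{c'}}$ inequalities.
\end{thm}

One construction serves both parts of Theorem \ref{threshold}. Fix a positive integer $q$ such that
\[
\eta:=\frac{q}{q+1}-\frac{\gamma}{\rho}>0.
\]
Let $M$ be a $0/1$ matrix with $N\geq1$ columns, none of them zero, and let
\[
V:=\{v\in\{0,1\}^N:Mv=\mathbf{1}\}.
\]
As in Karp \cite{karp}, we encode the columns by integers. With $B:=qN+1$ and $i$ running over the rows, let $c_j:=\sum_iM_{ij}B^{i-1}$ for $j\in[N]$, and let $c_0:=\sum_iB^{i-1}$. For $v\in\{0,\ldots,q\}^N$, no carries occur in $\sum_jc_jv_j$, so
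\begin{equation}\label{code}
\sum_{j\in[N]}c_jv_j=c_0\quad\text{if and only if}\quad v\in V.
\end{equation}

Put $H:=\sum_{j\in[N]}(2c_0+qc_j)$. After the first $k$ items come those in the table below, whose last three rows are repeated for each $j\in[N]$. The last column defines a point $z(u)$ depending affinely on $u\in[0,1]^N$; its first $k$ coordinates are all $1-1/\rho$.
\[
\begin{array}{l|c|c|c|c}
\text{item}&\text{copies}&\text{size}&\text{surcharge}&\text{coordinate of }z(u)\\ \hline
\text{anchor}&1&H-c_0&q&q/(q+1)\\
\text{target}&q&c_0&1&1/(q+1)\\
j\text{-piece}&q&c_j&0&u_j/(q+1)\\
j\text{-filler}&1&2c_0&0&u_j/(q+1)\\
j\text{-block}&1&2c_0+qc_j&0&(1-u_j)/(q+1)
\end{array}
\]
Let $\Lambda:=r(q+s_k+1)$. The weight of a new item is $\Lambda$ times its size plus $r$ times its surcharge. The capacity is
\[
p:=\Lambda H+qr+s_k,
\]
and $h:=\chi^{[k]}$. A set $S$ of new items has overflow
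\begin{equation}\label{over}
\Lambda\,(\text{size}(S)-H)+r\,(\text{surcharge}(S)-q).
\end{equation}
This is always a multiple of $r$, and it equals $r$ when $S$ consists of the anchor and one target. Hence $r_k=r$. No weight exceeds $p$, and $s_k\leq p$, so the instance belongs to $\mathcal{K}$. Since $\Lambda(H+1)>p$, the new items in any feasible set have total size at most $H$.

\begin{lma}\label{gadget}
Let $u\in[0,1]^N$.
\begin{enumerate}
\item[(i)] We have $z(u)\in\conv(\cP)$. For binary $u$, a representation as a convex combination can be found in polynomial time.
\item[(ii)] If $u$ is binary and $u\geq v$ for some $v\in V$, then $\varphi(z(u))=1/\rho$.
\item[(iii)] If $\varphi(z(u))\leq\gamma/\rho$, then $V\neq\emptyset$ and $u\geq\eta\hat v$ for some $\hat v\in\conv(V)$.
\end{enumerate}
\end{lma}

\begin{proof}
(i) As $z(u)$ is affine in $u$, we may assume that $u$ is binary. For $i\in[q]$, let $S_i$ consist of the anchor and the $i$-th target. Let $S_0$ contain the $j$-pieces and the $j$-filler when $u_j=1$, and the $j$-block when $u_j=0$. On the new items, $z(u)$ is the average of $\chi^{S_0},\ldots,\chi^{S_q}$. Each of these sets has size $H$ and overflow at most $r$.

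Choose an optimal $\lambda$ for (\ref{bc}) in which all $k$ constraints are tight. This is possible because $\rho>1$: if constraint $j$ is slack, we can move weight from repair sets $T\not\ni j$ to the repair sets $T\cup\{j\}$. Then
\[
z(u)=\sum_{i=0}^{q}\sum_T\frac{\lambda_T}{(q+1)\rho}\,\chi^{S_i\cup([k]\setminus T)},
\]
and every set in this sum is feasible. The number $q$ and the vector $\lambda$ are constants.

\noindent(ii) For $i\in[q]$, let $S_i'$ consist of the anchor and the $i$-th $j$-piece for each $j$ with $v_j=1$. Obtain $S_0'$ from $S_0$ by removing all these pieces and adding the $q$ targets. The new sets have the same average as the old ones. Each has size $H$, by (\ref{code}), and surcharge $q$, so each has overflow $0$. Thus $(0,\chi^{[k]\cup S_i'})$ and $(1,\chi^{S_i'})$ lie in $\cQ$. Combining them with multipliers $1-1/\rho$ and $1/\rho$, and averaging over $i$, gives $(1/\rho,z(u))$. The reverse inequality holds because $\sigma(z(u))=1/\rho$.

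\noindent(iii) Write $(\varphi(z(u)),z(u))$ as a convex combination, with positive multipliers, of points $(y',z')\in\cQ$. By the proof of (i), the total size of $z(u)$ is $H$, so every $z'$ has size exactly $H$. The points with $y'\geq1$ have total multiplier at most $\gamma/\rho$, and those without the anchor have total multiplier $1/(q+1)$. The remaining points therefore have total multiplier $\omega\geq\eta$.

Consider one of them. Since $y'<1$, it contains $[k]$, so its new items have overflow at most $0$. It contains the anchor, so by (\ref{over}) it contains no target. Its other new items have total size $c_0$, so they are all pieces. By (\ref{code}), the vector that counts its $j$-pieces lies in $V$. Let $\hat v\in\conv(V)$ be the weighted average of these vectors. Summing the coordinates of $z(u)$ over the $j$-pieces, we obtain
\[
\eta\hat v_j\leq\omega\hat v_j\leq\frac{q\,u_j}{q+1}\leq u_j.\qedhere
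\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
(i) Deciding whether $V\neq\emptyset$ is the NP-complete exact cover problem \cite{karp}, and our construction takes polynomial time. Let $u=\mathbf{1}$. By Lemma \ref{gadget}, $\varphi(z(u))=1/\rho$ if $V\neq\emptyset$, and $\varphi(z(u))>\gamma/\rho$ otherwise. The computed number is therefore at most $1/\rho$ exactly when $V\neq\emptyset$.

\noindent(ii) Let $M$ be the matrix of the system
\[
v_{i,0}+v_{i,1}=1\qquad\forall i\in[g],
\]
\[
v_{ij,s0}+v_{ij,s1}+v_{i,1-s}=1,\qquad v_{ij,0s}+v_{ij,1s}+v_{j,1-s}=1\qquad\forall\,i<j,\ s\in\{0,1\}.
\]
Then $N=2g^2$ and $n=O(g^2)$. The points of $V$ correspond to the labelings of $[g]$ by $0$ and $1$, and $v_{ij,st}$ indicates that $i$ and $j$ have labels $s$ and $t$.

Given $\mathcal{L}$, define
\[
U:=\{u\in[0,1]^N:\ (1/\rho,z(u))\in\mathcal{L}\}.
\]
By Lemma \ref{gadget}(ii), $V\subseteq U$. By (\ref{guar}) and Lemma \ref{gadget}(i) and (iii), every $u\in U$ satisfies $u\geq\eta\hat v$ for some $\hat v\in\conv(V)$. Consider a graph on $[g]$ with edge set $E$ and maximum cut value $\mathrm{opt}$. The affine function
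\[
|E|-\sum_{ij\in E}(u_{ij,00}+u_{ij,11})
\]
gives the cut values on $V$. Since $|E|\leq2\,\mathrm{opt}$, its value on $U$ is at most
\[
|E|-\eta\,(|E|-\mathrm{opt})\leq(2-\eta)\,\mathrm{opt}.
\]

If $\mathcal{L}$ has extension complexity $e$, then $U$ is an affine image of a polyhedron with at most $e+2N$ inequalities. As $U$ is bounded, we may eliminate the equations and the lineality space of this polyhedron, leaving at most $e+2N$ variables. Intersect it with a box containing a preimage of each point of $V$, and add a constant coordinate to make the objectives linear. The result is an LP relaxation of MAX-CUT with $O(e+N)$ inequalities and gap at most $2-\eta$. Theorem \ref{kmrthm} with $\varepsilon=\eta/2$, together with $n=O(g^2)$, gives the bound.
\end{proof}

\section{Conclusion}\label{concl}

We set out to measure what is left of $\conv(\cQ)$ when the knapsack polytope is known. The answer is given by the numbers $\rho_k$, which depend only on the first $k$ weights and on the least amount by which the other items can then overfill the knapsack. If $\rho_k=1$ at every step of $h$, the strengthened star inequalities complete the description. If $\rho_k>1$, then it is both the factor that they can lose and the best factor that efficient methods can guarantee. When covers describe the knapsack polytope, all the missing facets are obtained by mixing those covers.

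Two questions remain. Our factor is exact in the worst case over $h$, and for each $h$ with a single step, but we have no formula for a fixed $h$ with several steps. It would also be interesting to characterize the knapsacks for which the mixed cover inequalities, together with all facets of $\conv(\cP)$, describe $\conv(\cQ)$.

\end{document}
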